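# Age of Information Lower Bounds and Near-Optimality of Time Division in Integrated Sensing and Communication Systems with Many Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much any scheduler can gain from the joint mode in the integrated sensing and communication (ISAC) model of Zanni, Assaad, and Soleymani, where a base station serves at most $M$ of $N$ process–monitor pairs per slot. Suppose that the pairs are identical, $M$ is fixed, and the joint mode is strictly less reliable than communication. We prove that no policy improves by more than $e^{-\Omega(N)}$ on a maximum-age-first rule that never uses the joint mode. The result holds for the long-run average cost and in the limit as the discount factor tends to one. It determines the optimal cost, including a constant term that the Lagrangian relaxation misses. For $M=1$, the gap is $e^{-\Theta(N)}$ and the reliability condition cannot be dropped. Time division is also within an additive constant of optimal for heterogeneous pairs in the long run, and for identical pairs under every discount factor. In contrast, a joint mode that senses one pair while transmitting to another can reduce the cost by a factor close to two.

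## I. Introduction

A remote monitor is useful only while its information is recent. The age of information (AoI) [2] measures this by the time elapsed since the newest delivered sample was taken. When many monitors share a base station, their ages depend on the order in which they are served.

This scheduling problem is well understood when an update takes a single operation. Kadota et al. [3] prove that serving the oldest user is optimal in symmetric broadcast networks, and give a square-root lower bound for general ones. For new-better-than-used service times, Sun et al. [4] give a policy within one mean service time of the best nonpreemptive policy. Jiang [5] bounds the asymptotic relative gap of round robin under hybrid ARQ.

Less is known when a sample must first be acquired and then delivered. Song et al. [6] show that a greedy rule is optimal for a symmetric relay with separate budgets for the two operations. A shared budget is studied for one source in [7], [8].

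Zanni, Assaad, and Soleymani [1] add a joint mode, which delivers the stored sample of a pair while acquiring a new one. They establish a threshold structure for one pair. For $N$ pairs, they construct index policies from Whittle's relaxation [9] and evaluate them numerically. They do not determine the optimal multi-pair cost, or how much of its reduction is due to the joint mode.

This paper answers both questions for large systems through lower bounds that hold for every policy. The underlying observation is that a joint action works on two different samples of the same process. Counted from any given instant, it therefore performs only one of the two steps needed to refresh the monitor. This observation gives constant gaps of the kind found in [4]. Our main result replaces the constant by an exponentially small term, against policies that may also preempt, resample, or idle.

### A. Contributions and Organization

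- For identical pairs, fixed $M$, and a joint mode strictly less reliable than communication, maximum-age-first time division is within $e^{-\Omega(N)}$ of the optimal long-run cost (Theorem 1).
- For $M=1$, examples show that the exponential order cannot be improved and that the reliability condition is needed (Theorem 2).
- For all $N$ and $M$, time division loses at most an additive constant. We prove this for heterogeneous pairs in the long run (Theorem 3) and for identical pairs under any discount factor (Theorem 4).
- A joint mode acting on two different pairs escapes these bounds when it is reliable enough (Proposition 1).

Section II states the model. Section III treats many identical pairs, and Section IV treats the other scenarios. Section V evaluates the bounds, and Section VI concludes.

## II. Problem Formulation

### A. System Model

We use the multi-pair model of [1]. Pair $i$ has state $(m_i,b_i)$, where $m_i\ge b_i\ge1$ are the ages at the monitor and at the base station. Every pair starts at $(1,1)$ at time $k=0$. A pair has a *pending packet* if $m_i>b_i$.

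In each slot, at most $M\le N$ pairs are activated, each in one mode $u\in\{0,1,2\}$. Mode $u$ costs $c_u^i$ and succeeds with probability $\lambda_u^i$, independently across pairs and slots. On success, the next state is

$$
\begin{cases}
(m_i+1,\,1), & u=0\ (\mathsf{sense}),\\
(b_i+1,\,b_i+1), & u=1\ (\mathsf{comm}),\\
(b_i+1,\,1), & u=2\ (\mathsf{joint}).
\end{cases}
$$

After a failure or an idle slot, it is $(m_i+1,b_i+1)$. As in [1], we assume throughout that

$$
0<\lambda_2^i\le\lambda_0^i\le\lambda_1^i<1,\qquad 0\le c_0^i\le c_1^i\le c_2^i .
$$

Policies may be randomized and history dependent. A *time-division* policy never uses the joint mode. Omitting the pair index, we write

$$
\mu_0=1/\lambda_0,\quad \mu_1=1/\lambda_1,\quad \mu=\mu_0+\mu_1,\quad \sigma^2=\mu_0^2+\mu_1^2-\mu .
$$

A *visit* to a pair consists of sensing until success and then communicating until success. Its length has mean $\mu$ and variance $\sigma^2$.

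### B. Freshness Metric

Suppose that a sample is delivered $G$ slots after it is taken, and that the next delivery comes $T$ slots later. In between, the monitor age takes the values $G+1,\dots,G+T$. If the gaps are i.i.d., the delays are identically distributed, and each delay is independent of the following gap, the renewal-reward theorem gives the average age

$$
\mathbb E G+\frac12+\frac{\mathbb ET}{2}+\frac{\operatorname{Var}T}{2\,\mathbb ET}. \tag{1}
$$

### C. Performance Criterion

Let $A_k=\sum_i m_i$ at time $k$, and let $g_k$ be $A_k$ plus the action costs of slot $k$. Define

$$
J_\gamma^\pi=\frac{1-\gamma}{N}\sum_{k\ge0}\gamma^k\,\mathbb E g_k,\qquad
J^\pi=\limsup_{n\to\infty}\frac1{nN}\sum_{k<n}\mathbb E g_k,\qquad
J^*=\liminf_{\gamma\uparrow1}\,\inf_\pi J_\gamma^\pi .
$$

The first quantity is the metric of [1]. It degenerates if $\gamma$ is fixed and $N/M\to\infty$, because at most $Mk$ pairs are served before time $k$. We therefore let $\gamma\uparrow1$, except in Theorem 4.

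The Abelian inequality gives $J^*\le\limsup_{\gamma\uparrow1}J^\pi_\gamma\le J^\pi$. A lower bound on $J^*$ thus also bounds the average cost of every policy.

**Lemma 1.** *Suppose that for every policy there is a process $H_k$ with $|H_k|\le C(1+A_k)$ and $\mathbb E[g_k+H_{k+1}-H_k]\ge\beta$ for $k\ge k_0$, where $C$ and $k_0$ do not depend on the policy. Then $NJ^*\ge\beta$.*

*Proof.* Multiply by $(1-\gamma)\gamma^k$ and sum over $k$. The slots $k<k_0$ cause an error $O(1-\gamma)$. The terms in $H$ sum to

$$
(1-\gamma)^2\sum_k\gamma^k\,\mathbb EH_{k+1}-(1-\gamma)\mathbb EH_0 .
$$

Since $A_{k+1}\le A_k+N$, we obtain $NJ_\gamma^\pi\ge\beta-C'(1-\gamma)(1+J_\gamma^\pi)$, with $C'$ independent of $\pi$ and $\gamma$. Let $\gamma\uparrow1$. ∎

## III. Identical Process–Monitor Pairs Scenario

### A. Near-Optimality of Maximum-Age-First Time Division

The policy MAF activates the $M$ pairs with the largest monitor ages, breaking ties by index. An activated pair communicates if it has a pending packet and senses otherwise. In this section, constants may depend on $M$, the $\lambda_u$, and the $c_u$, but not on $N$.

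**Theorem 1.** *Let the pairs be identical with $\lambda_2<\lambda_1$, and fix $M$. There is $\kappa>0$ such that, for all sufficiently large $N$,*

$$
J^{\rm MAF}-e^{-\kappa N}\le J^*\le J^{\rm MAF}, \tag{2}
$$

*and*

$$
J^*=\frac{N\mu}{2M}+\mu_1+\frac12+\frac{\sigma^2}{2M\mu}+O\!\left(\frac1N\right). \tag{3}
$$

*If moreover $\lambda_2<\lambda_0$, every policy with $J^\pi\le J^{\rm MAF}$ satisfies*

$$
\liminf_{n\to\infty}\frac1n\sum_{k<n}\Pr(\text{slot }k\text{ contains a joint action})\le e^{-\kappa N}. \tag{4}
$$

Under the ordering assumed in [1], the condition $\lambda_2<\lambda_1$ excludes only the case of three equal success probabilities. In the regime of the theorem, no refinement of the index policies of [1] can gain more than an exponentially small amount over MAF.

**Remark.** The Lagrangian relaxation cannot prove (2). Suppose that the activation constraint is imposed only on average. Each pair may then idle between visits for $\mu(N/M-1)$ slots, rounded at random. By (1), this costs $N\mu/(2M)+\mu_1+1/2+O(1/N)$. The relaxation therefore misses the term $\sigma^2/(2M\mu)$ in (3).

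### B. Proof of Theorem 1

We first write the total age as a sum of job-scheduling costs, one for each past instant. These scheduling problems conflict, because transmitting a packet does nothing for the problems that began after it was sampled. We record this conflict by dummy jobs. The main difficulty is that a policy can avoid the conflict by abandoning a packet, and a potential function will show that this does not pay.

#### 1) Batches and the Clearing Problem

For $0\le s\le k$, *batch $s$* contains one job per pair: to deliver a sample taken in slot $s$ or later. Its *lag* at time $k$ is $\ell=k-s$. The job of pair $i$ is

- in *stage 0* if $\ell<b_i$;
- in *stage 1* if $b_i\le\ell<m_i$;
- *finished* if $m_i\le\ell$.

Let $x_s$ and $y_s$ count the jobs in stages 0 and 1, and let $n_s=x_s+y_s$. Each batch starts at $(N,0)$, and

$$
A_k=\sum_{s=0}^k n_s,\qquad n_s\ge N-M\ell. \tag{5}
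$$

A successful sensing action advances a stage-0 job, and a successful communication finishes a stage-1 job. A successful joint action advances an unfinished job by exactly one stage.

Consider one batch in isolation, with state $(x,y)$ and $n=x+y$. An *allocation* serves $a_0\le x$ jobs in stage 0 and $a_1\le y$ jobs in stage 1, where $a_0+a_1\le M$. A served job in stage $j$ advances with probability $\lambda_j$. The *priority rule* serves $\min(n,M)$ jobs, taking stage-1 jobs first.

Let $\Phi(x,y)$ be the expected sum of the completion times under the priority rule. The *residual* of an allocation is

$$
r=n+\mathbb E\,\Phi(x',y')-\Phi(x,y),
$$

where $(x',y')$ is the next state. The priority rule has residual zero.

**Lemma 2.** *Let $w=\mu x+\mu_1y$ and $\varepsilon_0=\lambda_1(1-\lambda_0)$.*

*(a) For $y\le M$,*

$$
\Phi(x,y)=\frac{w^2}{2M\mu}+\alpha w+O(1),\qquad \alpha=\frac{\mu_0\mu_1}{\mu^2}+\frac1{2\mu}+\frac{\sigma^2}{2M\mu^2}.
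$$

*(b) For all states, $\Phi(x,y+1)-\Phi(x,y)=\mu_1n/M+O(1)$.*

*(c) Every allocation has $r\ge0$.*

*(d) If $n\ge2M$ and $a_0+a_1<M$, then $r\ge n/M-O(1)$.*

*(e) If $n\ge2M$, $a_0\ge1$, and $a_1<y$, then $r\ge\varepsilon_0y/(2M^2)$.*

*Proof.* See Appendix A.

Parts (a) and (c) are close to classical results on stochastic flow time on parallel machines [10], [11]. We prove them directly because we also need the margins in (d) and (e).

A joint action on a stage-$j$ job is equivalent to serving that job with probability $\lambda_2/\lambda_j$. Every decision of the base station therefore induces a mixture of allocations in each batch. Its residual is the corresponding average.

#### 2) Dummy Jobs and the Cost of MAF

A pending packet sampled before slot $s$ may carry a *mark* in batch $s$. The mark acts as an extra stage-1 job of that batch. It is served when $\mathsf{comm}$ is applied to the packet, and it disappears on success.

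Let $z_s$ be the number of marks in batch $s$, and put

$$
\Psi_s=\Phi(x_s,y_s+z_s)-\mu_1z_s\ge0 .
$$

Let $r_s$ be the residual at the augmented state $(x_s,y_s+z_s)$. Write $\mathbb E_k$ for expectation given the past and the actions of slot $k$. The change $\Delta\Psi_s$ caused by the outcomes of that slot satisfies

$$
n_s+\mathbb E_k\Delta\Psi_s=r_s-\#\{\text{unserved marks in batch }s\}. \tag{6}
$$

A batch that starts with $z\le M$ marks has value $B(z)=\Phi(N,z)-\mu_1z$. By Lemma 2(a),

$$
B(z)=\frac{\mu N^2}{2M}+\alpha\mu N+\frac{N\mu_1}{M}z+O(1). \tag{7}
$$

Consider the Markov chain on $\{0,\dots,M\}$ that moves from $t$ to $\mathrm{Bin}(M-t,\lambda_0)+\mathrm{Bin}(t,1-\lambda_1)$, with independent summands. It is irreducible, with stationary law $Z^*\sim\mathrm{Bin}(M,\mu_1/\mu)$. Define

$$
\beta=\mathbb E\big[B(Z^*)+c_0(M-Z^*)+c_1Z^*\big].
$$

By (7), $\beta/N$ has the expansion on the right side of (3).

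**Lemma 3.** $NJ^{\rm MAF}\le\beta+e^{-\Omega(N)}$.

*Proof.* Under MAF, an activated pair stays among the $M$ oldest until its delivery. Hence all pending packets are served, and their number $t_k$ follows the chain above.

Mark in batch $s$ every packet that is pending at time $s$. No mark is ever unserved. Pairs with unfinished jobs are older than the others, so MAF follows the priority rule in the augmented batch whenever $n_s\ge M$ or $z_s=0$.

Otherwise the augmented batch has fewer than $2M$ jobs, and $r_s=O(1)$. By (5), this requires $\ell>N/M-1$. It also requires a mark to have survived $\ell$ transmissions, which has probability at most $M(1-\lambda_1)^\ell$.

Summing (6) over time, the expected total of $n_s$ is at most $\mathbb EB(t_s)+e^{-\Omega(N)}$. Average over $s$, use (5), and add the action costs. ∎

The next lemma accounts for the cost of opening a batch under an arbitrary decision.

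**Lemma 4.** *There is a function $f$ on the nonnegative integers, with increments $O(N)$, that has the following property. For integers $0\le h\le t$ and $0\le a\le M-h$, let $Z=\mathrm{Bin}(a,\lambda_0)+\mathrm{Bin}(h,1-\lambda_1)$ and*

$$
\Gamma=c_0a+c_1h+\mathbb E\big[B(Z)+f(t-h+Z)\big]-f(t).
$$

*Then $\Gamma=\beta$ if $h=t$ and $a=M-t$. In all cases, for a constant $C_0$,*

$$
\Gamma\ge\beta-(M-a-h)\frac{N\mu_1^2}{M\mu}-C_0. \tag{8}
$$

*Proof.* The required equality is the Poisson equation of the chain above. First replace $B(z)$ by $N\mu_1z/M$ and omit the action costs. Take $f(t)=N\phi t/M$, with $\phi=\mu_0\mu_1^2/\mu-\mu_1$. Since

$$
\lambda_0(\mu_1+\phi)=(1-\lambda_1)\mu_1-\lambda_1\phi=\mu_1^2/\mu,
$$

this gives $\Gamma=(a+h)N\mu_1^2/(M\mu)$ for all $t,a,h$.

By (7), the omitted terms equal $B(0)+O(1)$. The chain is finite and does not depend on $N$, so the full equation has a solution $f(t)=N\phi t/M+O(1)$ on $\{0,\dots,M\}$. Set $f(t)=N\phi t/M$ for $t>M$. Since $\beta=B(0)+N\mu_1^2/\mu+O(1)$, inequality (8) follows. ∎

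#### 3) A Potential for Arbitrary Policies

Fix any policy. Let $L=\lfloor N/(6M)\rfloor$ and $K=\lfloor\delta N\rfloor$. The small constants $\delta,\eta,\xi>0$ are chosen below.

A pending packet is *live* if $b_i\le K$ and $m_i-b_i\ge L$. The number $p$ of live packets satisfies $p\le MK$.

A $\mathsf{sense}$ or $\mathsf{joint}$ action is *proper* if $b_i\ge L$ and its success probability equals $\lambda_0$. Otherwise it is *improper*. A successful proper action creates a live packet. Below, "transmitted" always refers to the mode $\mathsf{comm}$.

Some live packets are designated as *tokens*, and only tokens carry marks. Initially there are none. After the outcomes of slot $k$, we update them in the following order.

1. Successfully transmitted tokens disappear with their marks. Each successful proper action creates a token. Each new token, and each unsuccessfully transmitted token, receives a mark in batch $k+1$.
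2. A token whose pair received an improper action loses all its marks and is *demoted*, meaning that it ceases to be a token.
3. Each remaining old token that was not transmitted tosses an independent coin with head probability $\eta$. On heads, it loses one mark, or is demoted if it has none.
4. A token whose age now exceeds $K$ loses all its marks and is demoted.

This bookkeeping does not affect the system. Each batch has at most $M$ marks, and at the start of a slot each token has at most $K$.

Let $t$ be the number of tokens, let $Q(p)=\big((p-M)^+\big)^2$, and define

$$
H_k=\sum_{s=0}^k\Psi_s+f(t)-\mu_1^2N(p-t)-\xi NQ(p). \tag{9}
$$

A batch with $n_s=0$ has no marks, so at most $A_k$ terms of the sum are nonzero. Hence, for each $N$, the growth condition of Lemma 1 holds.

By Lemmas 2(b) and 4, there is a constant $C_1\ge\mu_1^2$ such that one erased mark or one demotion lowers $H$ by at most $C_1N$. This constant does not depend on $\delta$, $\eta$, or $\xi$. Set

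$$
\xi=\frac{\varepsilon_0}{42M^4},\qquad \eta=\frac{\xi\lambda_1}{2C_1},\qquad
\varepsilon_1=\begin{cases}1-\lambda_2/\lambda_0,&\lambda_2<\lambda_0,\\ 1-\lambda_2/\lambda_1,&\lambda_2=\lambda_0.\end{cases}
$$

The hypothesis $\lambda_2<\lambda_1$ ensures that $\varepsilon_1>0$. Choose $\delta$ so small that, for large $N$,

$$
L-K\ge\frac N{7M},\qquad K+C_1\eta N+C_0\le\xi\lambda_1N,\qquad \frac{\varepsilon_1L}{6M}\ge\frac K{3M}+C_1M(K+2). \tag{10}
$$

Let $X_k$ be $C_1N(K+2)$ times the number of tokens demoted by rule 4 in slot $k$. It bounds the decrease of $H$ caused by that rule.

**Lemma 5.** $\mathbb EX_k\le e^{-\Omega(N)}$, *uniformly in $k$ and in the policy.*

*Proof.* For each token, draw in advance the outcomes of its successive transmissions and coin tosses. Let $G$ be the index of its first successful transmission. The token receives at most $G$ marks, so it is gone by its $(G+1)$-th head.

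Its lifetime is therefore at most $G+\sum_{j=1}^{G+1}G_j'$, where the $G'_j$ are independent geometric variables with parameter $\eta$. This variable has a finite exponential moment, and its law does not depend on $N$.

A token demoted by rule 4 in slot $k$ is one of at most $M$ created in slot $k-K$, and it has survived $K$ slots. This has probability $e^{-\Omega(K)}$. ∎

#### 4) The One-Slot Inequality

Let $I_k$ be the indicator that slot $k$ contains an improper action.

**Lemma 6.** *For large $N$ and all $k\ge3L$,*

$$
g_k+\mathbb E_k[H_{k+1}-H_k+X_k]\ge\beta+\frac{\varepsilon_1LN}{6M}I_k .
$$

*Proof.* Suppose that the slot contains $a$ proper actions, $h$ transmissions of tokens, and $h'$ transmissions of other live packets. Then $q=p-h-h'$ live packets are not transmitted. Let $R=\sum_sr_s$. Every term of this sum is nonnegative by Lemma 2(c).

We collect the contributions to the left side.

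- By (5) and (6), the age and the existing batches contribute at least $R-Kq$.
- The action costs, the new batch, and the change in $f$ under rule 1 contribute at least $\Gamma$. Here we use $c_2\ge c_0$.
- Transmissions of live non-tokens contribute $\mu_1Nh'$ through the third term of (9).
- Rule 3 costs at most $C_1\eta Nq$ in expectation.
- An improper action erases at most $K$ marks, demotes at most one token, and creates at most one live non-token.

The expiry of a live non-token can only raise the third term of (9). The left side is therefore at least

$$
R+\Gamma+\mu_1Nh'-\xi N\,\mathbb E_k\Delta Q-(K+C_1\eta N)q-C_1MN(K+2)I_k. \tag{11}
$$

Since $p$ increases by at most $M$, we always have $\Delta Q\le2Mp$.

By (5), batches with lag below $3L$ have $n_s\ge N/2$. By Lemma 2(d), an allocation that serves fewer than $M$ jobs in such a batch has residual at least $N/(3M)$.

*Case 1: $a+h+h'<M$.* We claim that

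$$
R-C_1MN(K+2)I_k\ge\frac{KN}{3M}+\frac{\varepsilon_1LN}{6M}I_k. \tag{12}
$$

Suppose first that some action is improper, and consider the $L$ batches with lags in $[2L,3L)$. If its pair has $b_i<L$, the job is past stage 0 in these batches. Then $\mathsf{sense}$ serves nothing, and $\mathsf{joint}$ serves a job with probability at most $\lambda_2/\lambda_1$. If $b_i\ge L$, the action is $\mathsf{joint}$ with $\lambda_2<\lambda_0$, and it serves a job with probability at most $\lambda_2/\lambda_0$. In both situations $R\ge\varepsilon_1LN/(3M)$, and (12) follows from (10).

Suppose next that $I_k=0$. Then one of the following holds.

- Fewer than $M$ pairs are active.
- $\mathsf{comm}$ is applied to a pair with $b_i>K$. It serves nothing at lags in $[0,K)$.
- $\mathsf{comm}$ is applied to a pair with $b_i\le K$ and $m_i-b_i<L$. It serves nothing at lags in $[2L,3L)$.

In each situation at least $K$ batches have residual at least $N/(3M)$, which proves (12).

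Finally, $\Gamma\ge\beta-O(N)$ by (8). By (10) and $q\le p\le MK$,

$$
\xi N\Delta Q+(K+C_1\eta N)q\le3\xi MNp\le\frac{KN}{6M}.
$$

Since $KN/(6M)$ dominates $O(N)$, the lemma follows from (11) and (12).

*Case 2: $a+h+h'=M$.* Here $I_k=0$. We first show that

$$
\Gamma+\mu_1Nh'\ge\beta-C_0q. \tag{13}
$$

If $h'\ge1$, this follows from (8), because $\mu_1N-N\mu_1^2/(M\mu)\ge\mu_1N/2\ge C_0$. If $h'=0$ and $h=t$, then $\Gamma=\beta$. If $h'=0$ and $h<t$, then $q\ge1$ and (8) applies.

We next show that

$$
R-\xi N\,\mathbb E_k\Delta Q\ge\xi\lambda_1Nq. \tag{14}
$$

- If $q=0$, there are at most $M$ live packets before and after the slot, so $\Delta Q=0$.
- If $q\ge1$ and $a=0$, then $p=M+q$. This number cannot increase, and it decreases with probability at least $\lambda_1$. Hence $\mathbb E_k\Delta Q\le-\lambda_1q$.
- If $q\ge1$ and $a\ge1$, consider a batch with lag in $[K,L)$. All live packets are stage-1 jobs there, and at least one is unserved. Each proper action serves a stage-0 job. Lemma 2(e) and (10) give $R\ge(L-K)\varepsilon_0p/(2M^2)\ge3M\xi Np$. Now use $\Delta Q\le2Mp$.

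Substituting (13) and (14) into (11), and using (10), completes the proof. ∎

*Proof of Theorem 1.* Lemmas 1, 5, and 6 give $NJ^*\ge\beta-e^{-\Omega(N)}$. Together with Lemma 3 and $J^*\le J^{\rm MAF}$, this proves (2) and (3).

If $\lambda_2<\lambda_0$, every joint action is improper. Let $\varphi$ be the left side of (4). Keeping the term in $I_k$ in the summation of Lemma 1 gives

$$
NJ^\pi\ge\beta-e^{-\Omega(N)}+\frac{\varepsilon_1LN}{6M}\varphi .
$$

Comparison with Lemma 3 proves (4). ∎

### C. Tightness of the Bound

For $M=1$, MAF visits the pairs in round-robin order. By (1),

$$
J^{\rm MAF}=\frac{(N+1)\mu}{2}+\frac{\mu_1^2}{\mu}+\frac{\mu_0c_0+\mu_1c_1}{\mu N}. \tag{15}
$$

When $\lambda_2<\lambda_1$, this expression is the optimal cost up to $e^{-\Omega(N)}$.

**Theorem 2.** *Let the pairs be identical and $M=1$.*

*(a) There is $C$ such that $J^{\rm MAF}-J^*\ge e^{-CN}$ for all large $N$.*

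*(b) If $\lambda_0=\lambda_1=\lambda_2=\lambda$ and $c_0=c_1=c_2$, then $J^{\rm MAF}-J^*\ge1/(2\lambda N)$.*

*Proof.* (a) Modify round robin so that a pair is sensed again whenever its packet has failed $d$ transmissions. The total number $G$ of transmissions in a visit is still geometric.

Write $G=G_d+dZ$ with $1\le G_d\le d$. Then $G_d$ is the delay of the delivered sample, and $Z$ is the number of extra sensing phases. These variables are independent, and

$$
\mathbb EZ=\zeta:=\frac{(1-\lambda_1)^d}{1-(1-\lambda_1)^d},\qquad \operatorname{Var}Z=\zeta(1+\zeta),\qquad \mathbb EG_d=\mu_1-d\zeta .
$$

The visit length has mean $\mu+\mu_0\zeta$ and variance

$$
\sigma^2+\zeta(\mu_0^2-\mu_0)+(2d\mu_0+\mu_0^2)\zeta(1+\zeta).
$$

The average action cost does not increase, since $c_0\le c_1$. By (1) and $d\zeta=O(1)$, the cost changes by at most

$$
\zeta\left[\frac{N\mu_0}{2}-\frac{d\mu_1}{\mu}+O(1)\right].
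$$

For $d=\lceil N\mu\mu_0/\mu_1\rceil$ and large $N$, this is at most $-\zeta\le-e^{-CN}$.

(b) Replace every action of round robin by $\mathsf{joint}$, so that a visit ends at its second success. Let $G$ and $G'$ be the lengths of the second phases of two consecutive visits to a pair.

The first success of the later visit delivers the sample taken at the end of the earlier one. This lowers the age by $G$ during $G'$ slots. The mean saving is $1/\lambda^2$ per cycle, and a cycle has mean length $2N/\lambda$. ∎

## IV. General Multiple-Pair Scenarios

### A. Heterogeneous Pairs

An additive constant bound holds without symmetry and uniformly in $M$. Let $\mu^i=1/\lambda_0^i+1/\lambda_1^i$, $\mu_{\max}=\max_i\mu^i$, and $c_{\max}=\max_ic_1^i$. Define

$$
\Sigma=\sum_i\sqrt{\mu^i},\qquad J_{\rm LB}=\frac{\Sigma^2}{2MN}+\frac12 .
$$

**Theorem 3.** *For all $N\ge M$ and all parameters of Section II, there is a time-division policy $\pi$ with*

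$$
J_{\rm LB}\le J^*\le J^\pi\le J_{\rm LB}+2\mu_{\max}+c_{\max}M/N .
$$

*Proof.* See Appendix B.

The lower bound does not involve $\lambda_2^i$. Since $J_{\rm LB}\ge N/M$, the relative gain of the joint mode is $O(M/N)$ when $\mu_{\max}$ and $c_{\max}$ are bounded. The square-root form and the use of evenly spaced visits are familiar from periodic and cyclic scheduling [3], [12], [13]. The point here is that the bound survives the joint mode.

### B. Fixed Discount Factor

**Theorem 4.** *For identical pairs and all $N\ge M$, there is a time-division policy $\pi$ such that, for every $\gamma\in(0,1)$,*

$$
J_\gamma^\pi\le\inf_{\pi'}J_\gamma^{\pi'}+\mu+\mu_1+c_1M/N .
$$

*Proof.* See Appendix C.

### C. A Joint Mode Across Pairs

Now enlarge the model with an action that delivers the stored sample of one pair while sensing a different pair. It uses one of the $M$ activations, costs $c_2$, and succeeds with probability $\lambda_2$.

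**Proposition 1.** *For identical pairs and fixed $M$, the enlarged model has a policy with average cost $J^{\rm cross}=N/(2M\lambda_2)+O(1)$. Hence $J^*/J^{\rm cross}\to\lambda_2\mu$ as $N\to\infty$, where $J^*$ refers to the original model.*

*Proof.* Divide the pairs into $M$ cyclically ordered groups whose sizes differ by at most one. In each group, deliver to the current pair while sensing the next, and move forward on success.

In a group of size $n$, the delay is geometric with mean $1/\lambda_2$, and the gap is a sum of $n$ such variables. By (1), the average age is $(n+3)/(2\lambda_2)$. The limit follows from Theorem 3. ∎

The ratio $\lambda_2\mu$ approaches two as the three success probabilities approach a common value.

## V. Numerical Results

We evaluate the formulas for $M=1$ on the two parameter classes of [1], taking all pairs from one class. No simulation is involved.

Since Theorem 1 is asymptotic, we use a weaker bound that holds for every $N\ge c_0$. Apply Lemma 1 to $H_k=\sum_s\Phi(x_s,y_s)$. All residuals are nonnegative, and in an idle slot the newest batch has residual $N$. Since $\Phi(N,0)=\mu N(N+1)/2$,

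$$
J^*\ge\frac{(N+1)\mu}{2}+\frac{c_0}{N}. \tag{16}
$$

**Table I.** Average cost per pair for $M=1$.

| $(\lambda_0,\lambda_1,\lambda_2)$ | $c_0=c_1=c_2$ | $N$ | Bound (16) | MAF (15) | Cross-pair mode |
|---|---|---|---|---|---|
| $(0.95,0.98,0.90)$ | 7 | 10 | 12.10 | 12.60 | 7.92 |
| $(0.95,0.98,0.90)$ | 7 | 100 | 104.76 | 105.26 | 57.29 |
| $(0.60,0.80,0.55)$ | 5 | 10 | 16.54 | 17.08 | 12.32 |
| $(0.60,0.80,0.55)$ | 5 | 100 | 147.34 | 147.88 | 93.69 |

Already at $N=10$, no policy in the original model improves on MAF by more than 4%. Theorem 1 shows that, as $N$ grows, the remaining difference is almost entirely slack in (16). The cross-pair mode falls well below the lower bound, with limiting ratios $1.87$ and $1.60$.

## VI. Conclusions

For many identical pairs, fixed $M$, and $\lambda_2<\lambda_1$, maximum-age-first time division solves the long-run version of the scheduling problem of [1] up to an exponentially small error. For $M=1$, this order is exact. For heterogeneous pairs with bounded parameters, the joint mode saves at most an additive constant, whereas a joint mode across pairs can change the leading term.

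We have not optimized the constants in Theorem 1, and they depend on $M$. The exact exponent remains open, as does the true gap when $M$ grows in proportion to $N$.

## Appendix A: Proof of Lemma 2

Define the commuting operators

$$
S_0F(x,y)=F(x-1,y+1),\qquad S_1F(x,y)=F(x,y-1),\qquad P_j=(1-\lambda_j)+\lambda_jS_j .
$$

An allocation has residual $r=n+P_0^{a_0}P_1^{a_1}\Phi-\Phi$. For $n\le M$, we have $\Phi=w$. For $n\ge M$,

$$
\Phi=n+P_0^{M-\hat y}P_1^{\hat y}\Phi,\qquad \hat y=\min(y,M). \tag{17}
$$

*Part (a).* The priority rule preserves the strip $y\le M$. On this strip, when $n\ge M$, the increment of $w$ has mean $-M$ and variance

$$
V(y)=(M-y)(\mu_0-1)+y(\mu_1-1).
$$

Since $n=(w+\mu_0y)/\mu$,

$$
n+\mathbb E\,\Delta\!\left(\frac{w^2}{2M\mu}+\alpha w\right)=\frac{\mu_0y}{\mu}+\frac{M^2+V(y)}{2M\mu}-M\alpha .
$$

The right side is affine in $y$ and vanishes at $\bar y=M\mu_1/\mu$. Also, $\mathbb E\Delta y=(\lambda_0+\lambda_1)(\bar y-y)$. Hence $w^2/(2M\mu)+\alpha w+\alpha'y$ solves (17) on the strip for a suitable constant $\alpha'$.

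Its difference from $\Phi$ is a martingale until the chain enters the finite set $\{n<M\}$. This difference is therefore bounded, which proves (a).

*Marginal values.* Let $D_0=\Phi-P_0\Phi$ for $x\ge1$, and $D_1=\Phi-P_1\Phi$ for $y\ge1$. Both equal $1$ when $n\le M$. For $n>M$, subtracting (17) at adjacent states gives

$$
D_0=\begin{cases}P_0^{M-y-1}P_1^{y}\big[(1-\lambda_0)D_0+\lambda_0S_0D_1\big],&y<M,\\ P_1^MD_0,&y\ge M,\end{cases}
$$

$$
D_1=\lambda_1+\begin{cases}P_0^{M-y}P_1^{y-1}\big[(1-\lambda_1)D_1+\lambda_1S_1D_0\big],&y\le M,\\ P_1^MD_1,&y>M.\end{cases}
$$

For $x,y\ge1$, put $\Lambda=D_1-D_0$. Then $\Lambda=0$ for $n\le M$. For $n>M$, subtraction gives

$$
\Lambda=\lambda_1+\begin{cases}
P_0^{M-y-1}P_1^{y-1}\big[(1-\lambda_0)(1-\lambda_1)-\lambda_0\lambda_1S_0S_1\big]\Lambda,&y<M,\\
(1-\lambda_1)P_1^{M-1}\Lambda,&y=M,\\
P_1^M\Lambda,&y>M.
\end{cases} \tag{18}
$$

In each recursion, the current state appears on the right with a coefficient in $[0,1)$. All other states have smaller $2x+y$. We argue by induction on $2x+y$, which gives $D_0,D_1\ge0$ at once.

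We claim that $0\le\Lambda\le1$ on $\{x\ge1,\ 1\le y<M\}$. The first line of (18) involves only states in this set. Let $\rho=(1-\lambda_0)(1-\lambda_1)$, and let $\omega$ be the weight that $P_0^{M-y-1}P_1^{y-1}$ gives to the current state. The induction hypothesis yields

$$
\lambda_1-\lambda_0\lambda_1\le(1-\rho\omega)\Lambda\le\lambda_1+\rho(1-\omega)\le1-\rho\omega .
$$

This proves the claim, and shows that $\Lambda\ge\varepsilon_0$ on this set when $n>M$.

The other two lines of (18) then give $\Lambda\ge\lambda_1$ for $y\ge M$. For $y>M$, the function $\Lambda-y/M$ is invariant under $P_1^M$. It is thus an average of its values on $1\le y\le M$, and so is at least $-1$. Treating $y\le2M$ and $y>2M$ separately, we obtain

$$
\Lambda\ge\frac{\varepsilon_0y}{2M}\qquad\text{whenever }n>M. \tag{19}
$$

*Part (b).* By (a), $D_0=n/M+O(1)$ for $y<M$, and $D_1=n/M+O(1)$ for $y\le M$. For $y>M$, the function $D_1-n/M$ is invariant under $P_1^M$, so it is bounded there too. Finally, $\Phi(x,y+1)-\Phi(x,y)=\mu_1D_1(x,y+1)$.

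*Part (c).* Adding an unserved stage-$j$ job to an allocation lowers its residual by $P_0^{a_0}P_1^{a_1}D_j\ge0$. Replacing a served stage-0 job by an unserved stage-1 job lowers it by $P_0^{a_0-1}P_1^{a_1}\Lambda\ge0$. These moves lead to the priority allocation, whose residual is zero.

*Part (d).* If $a_1<y$, add a stage-1 job. If $a_1=y$, add a stage-0 job; then $D_0$ is evaluated only at states with $y'\le y+a_0<M$. In both cases the residual falls by at least $n/M-O(1)$, and by (c) it remains nonnegative.

*Part (e).* Make one replacement. Since $a_1\le M-1$, the function $\Lambda$ is evaluated at states with $n'>M$ and $y'\ge y-a_1\ge y/M$. Apply (19) and (c). ∎

## Appendix B: Proof of Theorem 3

*Lower bound.* Fix a pair and omit its index. Let $\tau=\sqrt\mu\,\Sigma/M$, and define

$$
F(z)=\int_0^{z-1}(\tau-v)^+\,dv,\qquad \psi(m,b)=\frac{\mu_1F(m)+\mu_0F(b)}{\mu}.
$$

Since $F(z+1)-F(z)\ge\tau-z+1/2$ and $b\le m$,

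$$
m+\psi(m+1,b+1)-\psi(m,b)\ge\tau+\tfrac12 .
$$

Relative to the state $(m+1,b+1)$, successful sensing lowers $\psi$ by $\mu_0F(b+1)/\mu$. Successful communication lowers it by $\mu_1[F(m+1)-F(b+1)]/\mu$. A successful joint action lowers it by the sum of the two.

Because $\lambda_2\le\lambda_0\le\lambda_1$, the expected decrease in every mode is at most

$$
\frac{F(m+1)}{\mu}\le\frac{\tau^2}{2\mu}=\frac{\Sigma^2}{2M^2}.
$$

Let $H_k$ be the sum of these bounded functions over the pairs. At most $M$ pairs are active, so

$$
g_k+\mathbb E_k[H_{k+1}-H_k]\ge\frac{\Sigma^2}{M}+\frac N2-\frac{\Sigma^2}{2M}=NJ_{\rm LB}.
$$

Lemma 1 gives $J^*\ge J_{\rm LB}$.

*Upper bound.* Assign the pairs one at a time to $M$ groups, always choosing the group with the smallest sum of $\sqrt{\mu^j}$. Each group then has sum $\Sigma'\le\Sigma/M+\sqrt{\mu_{\max}}$.

Draw independent uniform variables $U_j\in[0,1)$. Give pair $j$ the labels $(U_j+v)\sqrt{\mu^j}$ for $v=0,1,\dots$. Each group uses one activation per slot and performs one visit per label, in increasing order.

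Let $T$ be a gap between consecutive deliveries to pair $i$. It contains one visit to $i$, and $\nu_j$ visits to each other pair $j$ of the group. The $\nu_j$ are independent random roundings of $\sqrt{\mu^i/\mu^j}$, with that mean, so $\operatorname{Var}\nu_j\le\mathbb E\nu_j$. A visit to $j$ has variance at most $(\mu^j)^2$. With $\nu_i=1$, it follows that

$$
\mathbb ET=\sqrt{\mu^i}\,\Sigma'\le\frac{\sqrt{\mu^i}\,\Sigma}{M}+\mu_{\max},\qquad
\operatorname{Var}T\le2\sum_j(\mu^j)^2\,\mathbb E\nu_j\le2\mu_{\max}\,\mathbb ET .
$$

The preceding delay is independent of $T$ and has mean at most $\mu_{\max}/2$.

The gaps are identically distributed but dependent, so we check that (1) remains an upper bound. Given the $U_j$, the time of the $v$-th delivery is a sum of $\Theta(v)$ independent geometric variables, with mean $v\,\mathbb ET+O(1)$. For any $\epsilon>0$, the delivery numbered $\lceil(1+\epsilon)n/\mathbb ET\rceil$ thus occurs after time $n$, except with probability exponentially small in $n$. The age accumulated before time $n$ is always at most $n^2$. Summing the expected age over these gaps and letting $\epsilon\to0$ gives the bound (1).

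Pair $i$ therefore has average age at most $\sqrt{\mu^i}\,\Sigma/(2M)+1/2+2\mu_{\max}$. Average over $i$ and add the action costs. ∎

## Appendix C: Proof of Theorem 4

Let $Y_j$ be the total length of $j$ independent visits. Fix any policy and any batch. Generate the outcomes of attempts on stage-0 and stage-1 jobs from two independent Bernoulli sequences with parameters $\lambda_0$ and $\lambda_1$. A joint attempt reads the sequence for its job's stage and must also pass an independent coin toss.

Finishing $j$ jobs requires reading both sequences up to their $j$-th success. The number of entries needed is distributed as $Y_j$, and at most $M\ell$ entries are read in $\ell$ slots. By (5), every policy satisfies

$$
\mathbb EA_k\ge\sum_{j=1}^N\sum_{\ell=0}^k\Pr(Y_j>M\ell)\ge\sum_{j=1}^N\mathbb E\min\{Y_j/M,\,k+1\}.
$$

Let $\pi$ divide the pairs into $M$ groups whose sizes differ by at most one, and visit each group in round-robin order. When a batch starts, a group may first have to finish one transmission phase, whose remaining length $G$ has mean $\mu_1$. After that, each visit finishes a new job until the group is exhausted. Hence, under $\pi$,

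$$
\mathbb EA_k\le\sum_{j=1}^N\mathbb E\min\{G+Y_{\lceil j/M\rceil},\,k+1\}.
$$

Put $v=\lceil j/M\rceil$. The variable $Y_{vM}/M$ is an average of $M$ copies of $Y_v$. By concavity and $vM-j<M$,

$$
\mathbb E\min\{Y_v,k+1\}\le\mathbb E\min\{Y_{vM}/M,k+1\}\le\mathbb E\min\{Y_j/M,k+1\}+\mu .
$$

At every time, the expected age per pair under $\pi$ therefore exceeds that of any other policy by at most $\mu+\mu_1$. Its action cost per pair is at most $c_1M/N$. Multiplying by $(1-\gamma)\gamma^k$ and summing over $k$ proves the theorem. ∎
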